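# Anchors, storage and error rebound in strongly convergent outer approximation methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid step of the cyclic subgradient extragradient method gives strong convergence with bounded storage, but its error is not monotone. We consider deterministic methods that evaluate one operator at each iterate and form linear combinations of stored vectors, with coefficients depending arbitrarily on past inner products. We assume that the method converges in norm for every sequence of projections onto Mosco convergent outer approximations of a convex set in an infinite-dimensional Hilbert space. We prove that its limit then solves a best approximation problem determined by anchors, that is, by limits of stored sequences of finite length. If the number of stored vectors is bounded, we deduce that an error $D$ can be followed by an error of order $\sqrt D$. The hybrid method attains this order and is therefore optimal in the class. Any storage allowance tending to infinity, however slowly, permits the bound $(1+\delta)D$ instead.

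**Mathematics Subject Classification** 65J15 · 47H09 · 47J25 · 90C25

## 1 Introduction

Let $H$ be a real, separable, infinite-dimensional Hilbert space. Given closed convex sets $C_i\subset H$ and bifunctions $f_i:H\times H\to\mathbb R$, the problem of common solutions to equilibrium problems (CSEP) [6] asks for $x^*\in\cap_{i=1}^NC_i$ with

$$f_i(x^*,y)\ge0,\quad\forall y\in C_i,\quad i=1,\dots,N.\tag{1}$$

Convex feasibility, common fixed points and systems of variational inequalities are special cases. Write $F$ for the solution set. Most algorithms for (1) compute, at the current point $x_n$, a point $y_n=T_nx_n$ for which

$$F\subset H_n:=\{z:\langle z-y_n,y_n-x_n\rangle\ge0\}.$$

The choice $x_{n+1}=y_n$ never increases the distance to a solution, but in general it converges only weakly.

In 1968, Haugazeau [10] obtained strong convergence from the hybrid step

$$x_{n+1}=P_{H_n\cap W_n}(x_0),\qquad W_n=\{z:\langle x_0-x_n,z-x_n\rangle\le0\}.\tag{2}$$

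Solodov and Svaiter [16] used such a step in the proximal point method. In 2001, Bauschke and Combettes [1] made it a weak-to-strong convergence principle for general sequences of operators $T_n$; see also [5].

In 2016, Van Hieu [17] combined (2) with a cyclic subgradient extragradient step for (1). The attraction of this algorithm is that it keeps only two half-spaces, so its storage is fixed and its update is explicit. The experiments in [17, Sect. 4] also show that the error $D_n=\|x_n-x^*\|$ does not decrease monotonically.

This raises two questions. Strongly convergent schemes such as (2) and Halpern's iteration [9] keep an anchor and solve a best approximation problem, although only a point of $F$ was requested. Is this necessary? And could another update of equally modest size converge strongly while retaining the accuracy it has already reached?

We answer both questions for deterministic *span methods* that converge strongly on all *projection problems*. These terms are defined in Sect. 2. A span method may use adaptive parameters, restarts, extrapolation and unlimited scalar memory, and it may converge to any point of $F$.

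Firstly, we prove a converse of the weak-to-strong principle (Theorem 3.3). Place the origin at $x_0$, and let $A$ be the space of limits of those sequences of finite length that can be formed from the stored vectors. Then the limit $p$ of the method is the point of $F\cap(p+A^\perp)$ nearest to $x_0$.

Secondly, we show that bounded storage forces a square-root rebound (Theorem 3.5). There is a problem on which, infinitely often, an iterate is within a small distance $D$ of a solution and a later iterate is at distance at least $c\sqrt D$ from that solution. Thus half of the correct digits can be lost. The hybrid method satisfies the matching bound $\sqrt{2RD}$ for solutions within distance $R$ of $x_0$. No fixed number of additional vectors improves this order.

Thirdly, we show that the storage hypothesis is sharp (Theorem 3.9). For any allowance $m_n\to\infty$ and any $\delta>0$, an explicit strongly convergent method stores at most $m_n$ vectors at step $n$ and has rebound at most $(1+\delta)D$.

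The first two results concern updates which, like (2), work when the operators vary with $n$. We do not claim them for methods designed only for one fixed operator or one fixed finite system.

The classical counterexamples to strong convergence each treat a particular iteration [4,7,8,11], as does the recent one for Cesàro means [2]. Pang [15] proved lower bounds on the speed of Haugazeau's algorithm. The memory lower bounds of [3,13] relate bits to oracle calls in finite dimension. We know of no earlier lower bound relating storage, strong convergence and rebound. Our proof borrows two ideas: a curve passing through successive coordinate planes, from Hundal [11], and rotations that an algorithm cannot detect, from oracle complexity [14].

Section 2 sets up the model, and Sect. 3 contains the three theorems. Section 4 applies the upper bounds to problem (1).

## 2 Preliminaries

Throughout Sects. 2 and 3 the origin is placed at the starting point, so $x_0=0$. We write $\rightharpoonup$ for weak convergence, $[a,b]$ for a segment and $d(x,K)$ for the distance from $x$ to $K$.

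**Definition 2.1** A *problem* consists of a nonempty closed convex set $F$ and mappings $T_n:H\to H$, $n\ge0$, such that

(P1) $\langle z-T_nx,T_nx-x\rangle\ge0$ for all $x\in H$, $z\in F$ and $n\ge 0$;

(P2) if $\{w_n\}$ is bounded, $T_nw_n-w_n\to0$ and $w_{n+1}-w_n\to0$, then all weak cluster points of $\{w_n\}$ lie in $F$.

A *projection problem* has $T_n=P_{K_n}$, where the sets $K_n$ are closed and convex, $F=\cap_nK_n\ne\emptyset$, and all weak cluster points of every bounded sequence $w_n\in K_n$ lie in $F$.

The last condition says that the outer approximations $K_n$ converge to $F$ in the sense of Mosco. It holds for every decreasing sequence with nonempty intersection. Projection problems satisfy (P1) and (P2). Note that (P1) is equivalent to

$$\|T_nx-z\|^2\le\|x-z\|^2-\|T_nx-x\|^2.\tag{3}$$

**Definition 2.2** A *span method* holds at step $n$ a finite list of vectors whose first entry is $x_n$. The initial list is fixed. The method receives $y_n=T_nx_n$ and computes the Gram matrix of its list together with $y_n$. Its next list consists of linear combinations of these vectors. The length of that list and all coefficients are arbitrary functions of the Gram matrices computed so far.

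We denote by $S_n$ the span of the list at step $n$, so that

$$x_n\in S_n,\qquad S_{n+1}\subset S_n+\mathbb Ry_n.\tag{4}$$

The method is *convergent* if $\{x_n\}$ converges in norm to a point of $F$ on every projection problem.

For $R,D>0$, the *rebound modulus* of a method is

$$\omega_R(D)=\sup\{\|x_l-z\|:\ z\in F,\ \|z\|\le R,\ l\ge n,\ \|x_n-z\|\le D\},$$

where the supremum also runs over all projection problems. Replacing $K_j$ by $\{z\}$ for $j\ge l$ does not change $x_0,\dots,x_l$. Hence the supremum is the same over problems with a unique solution, and it measures how far the error $D_n$ can rise after falling to $D$.

The hybrid method (2) is a span method whose list is just $x_n$. Its convergence is well known [1,10], and we recall the argument to obtain the rebound bound.

**Lemma 2.3** *On every problem, the hybrid method converges strongly to $P_F(0)$, and*

$$\|x_l-z\|^2\le2\|z\|\,\|x_n-z\|,\qquad\forall z\in F,\ l\ge n.\tag{5}$$

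*In particular, $\omega_R(D)\le\sqrt{2RD}$.*

*Proof* By induction, $F\subset H_n\cap W_n$. Every $w\in W_n$ satisfies $\|w-x_n\|^2\le\|w\|^2-\|x_n\|^2$. Therefore $\|x_n\|$ is nondecreasing and at most $d(0,F)$, and $x_{n+1}-x_n\to0$. Since $x_{n+1}\in H_n$, we have $\|y_n-x_n\|\le\|x_{n+1}-x_n\|$. By (P2), all weak cluster points lie in $F$, and the bound on the norms gives $x_n\to P_F(0)$. Finally,

$$\|x_l-z\|^2\le\|z\|^2-\|x_l\|^2\le\|z\|^2-\|x_n\|^2\le2\|z\|\,\|x_n-z\|.\qquad\square$$

**Definition 2.4** A sequence $\{a_n\}$ has *finite length* if $\sum_n\|a_{n+1}-a_n\|<\infty$. An *anchor* of a run of a span method is the limit of a sequence $a_n\in S_n$ of finite length. The anchors form a linear space, denoted by $A$.

**Lemma 2.5** *Every run has the following properties.*

(i) $\dim A\le\liminf_n\dim S_n$.

(ii) *Given $s\ge0$, $L\ge0$ and $\varepsilon>0$, all sufficiently large $t$ have this property: every sequence $a_n\in S_n$, $s\le n\le t$, with*

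$$\|a_s\|+\sum_{n=s}^{t-1}\|a_{n+1}-a_n\|\le L$$

*has a term at distance less than $\varepsilon$ from $A$.*

*Proof* (i) Finitely many sequences with linearly independent limits have linearly independent terms for all large $n$.

(ii) Suppose that there are arbitrarily long such sequences with all terms at distance at least $\varepsilon$ from $A$. Each $S_n$ is finite-dimensional, so a diagonal argument gives an infinite sequence with the same properties. Its limit is an anchor at distance at least $\varepsilon$ from $A$, which is impossible. $\square$

## 3 Main results

We first show that anchors determine the limit. The idea is that a direction orthogonal to all anchors can be turned indefinitely without changing any inner product seen by the method.

In the next two lemmas, $E_0,E_1,\dots$ are finite-dimensional subspaces of a Hilbert space $X$, and $u\in X$ is a unit vector such that

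$$\langle u,\lim_na_n\rangle=0\quad\text{for every sequence }a_n\in E_n\text{ of finite length.}\tag{6}$$

**Lemma 3.1** *For every $s\ge0$ and $\varepsilon>0$, there are $t>s$ and vectors $c_s=0,c_{s+1},\dots,c_t$ such that*

$$c_n-c_{n-1}\perp E_n,\quad\|c_n\|\le3\quad(s<n\le t),\qquad\langle c_t,u\rangle=1,\quad\|c_t-u\|\le\varepsilon.$$

*Proof* Let $Z_t$ be the set of last terms of sequences $c_s=0,\dots,c_t$ with $c_n-c_{n-1}\perp E_n$ and $\|c_n\|\le2$. These sets are convex, contain $0$ and increase with $t$. It suffices to prove that $u$ belongs to the closure of their union. Indeed, we can then take $c_t$ close to $u$ and divide the sequence by $\langle c_t,u\rangle$.

Suppose the contrary. By separation, there is $w$ with $\langle w,u\rangle=1$ and $\langle w,c\rangle<1$ for all $c\in\cup_tZ_t$. Set

$$\ell_t=\min\Big\{\sum_{n=s+1}^{t-1}\|a_{n+1}-a_n\|+\|w-a_t\|:\ a_n\in E_n\Big\}.$$

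In $X^{t-s}$, equipped with the sum of the norms, $\ell_t$ is the distance from $(0,\dots,0,w)$ to the finite-dimensional subspace

$$Y=\{(a_{s+2}-a_{s+1},\dots,a_t-a_{t-1},-a_t):a_n\in E_n\}.$$

The Hahn–Banach theorem gives $(c_{s+1},\dots,c_t)$ annihilating $Y$, with $\max_n\|c_n\|\le2$ and $\langle c_t,w\rangle=2\ell_t$. With $c_s=0$, annihilation means

$$\sum_{n=s+1}^t\langle c_{n-1}-c_n,a_n\rangle=0,\qquad\forall a_n\in E_n.$$

Thus $c_t\in Z_t$, and so $\ell_t<1/2$.

For every $t$, a minimizing sequence therefore has length less than $1/2$ and stays within $1/2$ of $w$. A diagonal argument gives a sequence $a_n\in E_n$ of finite length whose limit $a$ satisfies $\|a-w\|\le1/2$. Then $\langle a,u\rangle\ge1/2$, contrary to (6). $\square$

**Lemma 3.2** *There are linear operators $B_n:X\to\ell^2$ with $\|B_n\|\le1$ such that*

$$B_n=B_{n-1}\text{ on }E_n\quad(n\ge1),\qquad B_nu\rightharpoonup0,\qquad\|B_nu\|\to1.$$

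*Proof* Let $\{g_i\}_{i\ge1}$ be the standard basis of $\ell^2$. Consider the segment from $0$ to $g_1/2$, followed by the arcs

$$\frac{t}{t+1}\Big(\cos\frac{\pi(t-i)}2\,g_i+\sin\frac{\pi(t-i)}2\,g_{i+1}\Big),\qquad i\le t\le i+1,\quad i=1,2,\dots$$

A sufficiently fine finite subdivision of each piece gives finitely supported vectors $q_0=0,q_1,\dots$ with

$$\|q_j\|<1,\qquad\|q_j\|\to1,\qquad\|q_{j+1}-q_j\|\le\tfrac16(1-\|q_j\|).\tag{7}$$

Each coordinate is nonzero in only finitely many $q_j$. In particular, $q_j\rightharpoonup0$.

Let $\Pi_j$ be the coordinate projection onto the support of $q_j$. For fixed $i$, we have $\Pi_j(q_{i+1}-q_i)\ne0$ for only finitely many $j$. Choose $0<\varepsilon_i\le2^{-i-3}$ such that $\varepsilon_i\le2^{-i-3}(1-\|q_j\|)$ for all those $j$.

Set $t_0=0$ and $B_0=0$. Given $t_j$, apply Lemma 3.1 with $s=t_j$ and $\varepsilon=\varepsilon_j$. This gives an index $t_{j+1}$ and vectors $c_n^j$. Define

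$$B_nw=B_{t_j}w+\langle c_n^j,w\rangle(q_{j+1}-q_j),\qquad t_j<n\le t_{j+1}.$$

Then $B_n=B_{n-1}$ on $E_n$. Moreover, $B_{t_j}w=\langle u,w\rangle q_j+R_jw$, where

$$R_jw=\sum_{i<j}\langle c_{t_{i+1}}^i-u,w\rangle(q_{i+1}-q_i).$$

Our choices give $R_ju=0$, $\|R_j\|\le1/4$ and $\|\Pi_jR_j\|\le(1-\|q_j\|)/4$. The operator $\langle u,\cdot\rangle q_j$ vanishes on $u^\perp$, the operator $(I-\Pi_j)R_j$ vanishes on $u$, and their ranges are orthogonal. Hence

$$\|B_{t_j}\|\le\max\{\|q_j\|,\tfrac14\}+\tfrac14(1-\|q_j\|)\le\tfrac12(1+\|q_j\|).$$

By (7), $\|B_n-B_{t_j}\|\le(1-\|q_j\|)/2$ for $t_j\le n\le t_{j+1}$. Thus $\|B_n\|\le1$. Since $B_{t_j}u=q_j$, the same estimate gives both limits. $\square$

**Theorem 3.3** *Let a convergent span method be applied to a problem on which $x_n\to p\in F$, for example to any projection problem. Let $A$ be the anchor space of the run. Then $p$ is the point of minimal norm in $F\cap(p+A^\perp)$.*

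*Proof* Otherwise there is $z\in F$ with $z-p\perp A$ and $\langle p-z,p\rangle>0$. After moving $z$ toward $p$, we may assume that $\langle p-z,z\rangle=\tau^2$ for some $\tau>0$. In $X=H\oplus\mathbb Re$, where $e$ is a new unit vector, put

$$\hat z=z+\tau e,\qquad r=\|p-\hat z\|>0,\qquad u=(p-\hat z)/r,\qquad E_n=S_n+\mathbb R\hat z.$$

Then $u\perp A$ and $u\perp\hat z$. Suppose that $a_n+\lambda_n\hat z$ has finite length, with $a_n\in S_n$. Its $e$-coordinate shows that $\{\lambda_n\}$ has finite length, and hence so does $\{a_n\}$. The limit therefore lies in $A+\mathbb R\hat z$. This proves (6), so Lemma 3.2 provides operators $B_n$.

Let $L_n=E_n+\mathbb Ry_n$. By (4), $E_{n+1}\subset L_n$. We construct linear maps $G_n:L_n\to\ell^2$ such that

$$\|G_nw\|^2=\|w\|^2-\|B_nw\|^2,\qquad G_n=G_{n-1}\text{ on }E_n\quad(n\ge1).\tag{8}$$

The expression $\|w\|^2-\|B_nw\|^2$ is a positive semidefinite quadratic form on the finite-dimensional space $L_n$. Thus $G_0$ exists. For $n\ge1$, the restriction of $G_{n-1}$ to $E_n$ is isometric for this form, because $B_n=B_{n-1}$ there. After passing to the quotient by the kernel of the form, we can extend this isometry to $L_n$. This proves (8).

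The maps $Q_n=(B_n,G_n):L_n\to\ell^2\oplus\ell^2$ are linear isometries, and $Q_{n+1}=Q_n$ on $E_{n+1}$. Identify $\ell^2\oplus\ell^2$ with $H$ so that $Q_0$ is the identity on $S_0$. Put

$$x_n^\circ=Q_nx_n,\qquad y_n^\circ=Q_ny_n,\qquad z^\circ=Q_n\hat z.$$

The last point does not depend on $n$.

By (3), $y_n\to p$. Thus both $x_n-\hat z$ and $y_n-\hat z$ tend to $ru$. Their images under $B_n$ tend weakly to zero and have norms tending to $r$. By (8), their images under $G_n$ tend to zero in norm. Consequently,

$$x_n^\circ\rightharpoonup z^\circ,\qquad y_n^\circ\rightharpoonup z^\circ,\qquad\|x_n^\circ-z^\circ\|\to r.\tag{9}$$

Set $K_n^\circ=[z^\circ,y_n^\circ]$. Every sequence $w_n\in K_n^\circ$ converges weakly to $z^\circ$. These segments therefore form a projection problem with the unique solution $z^\circ$. By (P1),

$$\langle z^\circ-y_n^\circ,y_n^\circ-x_n^\circ\rangle=\langle z-y_n,y_n-x_n\rangle\ge0,$$

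so $P_{K_n^\circ}(x_n^\circ)=y_n^\circ$.

Run the method on this problem. We claim that its list at step $n$ is the image under $Q_n$ of the original list. This holds for $n=0$. If it holds through step $n$, then the method receives $y_n^\circ$, has seen the same Gram matrices as before, and chooses the same coefficients. Since $Q_{n+1}=Q_n$ on $S_{n+1}$, the claim holds at step $n+1$.

The iterates are therefore $x_n^\circ$. By (9) they do not converge in norm, a contradiction. $\square$

**Corollary 3.4** *In Theorem 3.3, suppose that $\dim A<\infty$. Then there is a nonzero pair $(\lambda,a)\in\{0,1\}\times A$ such that*

$$\langle\lambda p-a,z-p\rangle\ge0,\qquad\forall z\in F.$$

*Thus either $p=P_F(a)$ for an anchor $a$, or $p$ maximizes $\langle a,\cdot\rangle$ over $F$ for a nonzero anchor $a$.*

*Proof* In $A\times\mathbb R$, the convex set $\{(P_A(z-p),\langle p,z-p\rangle):z\in F\}$ is disjoint from $\{0\}\times(-\infty,0)$. Separate these two sets and normalize. $\square$

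We now turn to the lower bound. Its hypothesis is weaker than bounded storage.

**Theorem 3.5** *Consider a convergent span method such that $\liminf_n\dim S_n<\infty$ on every projection problem. Let $\eta>0$, and let $\mathcal D\subset(0,1)$ accumulate at $0$. Then there is a projection problem, with decreasing sets and $d(0,F)<\eta$, that has the following property. There are $c>0$, solutions $z_k\in F$, indices $l_k>n_k\to\infty$ and numbers $t_k\in\mathcal D$ with $t_k\to0$ such that*

$$\|x_{n_k}-z_k\|\le t_k,\qquad\|x_{l_k}-z_k\|\ge c\sqrt{t_k}.\tag{10}$$

*Proof* We perturb a problem infinitely often. A dimension argument shows that the anchor spaces move only a finite total distance. Corollary 3.4 then forces the iterates to move by order $r$ under certain perturbations of size $r^2$.

*Step 1. A space of problems.* Fix an orthonormal basis $\{e_i\}$ of $H$. Let $H_+$ be the cone of vectors with nonnegative coordinates, and fix a unit vector $v$ with all coordinates positive. Let $\mathcal K$ be the family of nonempty closed convex sets $K\subset H_+$ with $K+H_+=K$. The Hausdorff distance $d_H$ is finite on $\mathcal K$, since $z+H_+\subset K\subset H_+$ for $z\in K$. It makes $\mathcal K$ complete.

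Let $\mathcal P$ be the set of decreasing, $d_H$-convergent sequences $\pi=(K_n)$ in $\mathcal K$. Each is a projection problem, and its solution set is its Hausdorff limit. The metric

$$\operatorname{dist}(\pi,\pi')=\sup_nd_H(K_n,K_n')+\sum_{n:K_n\ne K_n'}2^{-n}$$

makes $\mathcal P$ complete. If $\operatorname{dist}(\pi,\pi')<2^{-s}$, then the two problems agree through index $s$, and so do the two runs.

By Lemma 2.5(i), every anchor space $A(\pi)$ is finite-dimensional. The set $\mathcal O=\{\pi:d(0,F)<\eta\}$ is open and nonempty. By Baire's theorem, there is a least integer $m$ for which $\{\pi:\dim A(\pi)\le m\}$ is dense in some nonempty open subset of $\mathcal O$. By minimality, a smaller open subset contains no problem with $\dim A(\pi)<m$.

We can therefore choose $\pi_0$ with $\dim A(\pi_0)=m$, and an open ball $\mathcal U\subset\mathcal O$ with center $\pi_0$ and radius $\beta\in(0,1)$, such that

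$$\dim A(\pi)\ge m\ \text{ on }\mathcal U,\quad\text{with equality on a dense subset of }\mathcal U.\tag{11}$$

*Step 2. The perturbations.* We construct $\pi_k\in\mathcal U$ with $\dim A(\pi_k)=m$. Denote the solution set, the limit of the method and the anchor space for $\pi_k$ by $F_k$, $p_k$ and $A_k$. Put

$$P_k=P_{A_k},\qquad b_k=p_k-P_kp_k.$$

Stage $k$ is either a *shift* or a *tilt*, and it has a size $r_k$. Suppose that $j-1$ shifts have already been made. If $\|b_k\|\le\beta/(16j)$, stage $k$ is a shift of size $\beta/(8j)$. Otherwise it is a tilt.

The tilts are grouped into consecutive blocks, and all tilts in a block have the same size $r$, with $2r^2\in\mathcal D$. The first block has size at most $\beta/16$. A block of size $r$ is followed by one of size at most $r^2/8$. Suppose that $J-1$ earlier blocks have failed. The current block ends in *success* as soon as one of its tilts gives

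$$\|p_{k+1}-p_k\|\ge r/J.\tag{12}$$

It ends in *failure* if $\lceil1/r\rceil$ tilts are made without (12). The squared sizes in this block sum to at most $2r$. Those in this and all later blocks sum to at most $4r$.

Start with $s_{-1}=0$ and $\varepsilon_{-1}=\beta/16$. At stage $k$, put $\varepsilon_k=\min\{\varepsilon_{k-1}/2,r_k^3\}$. Choose $s_k>s_{k-1}$ so large that

$$2^{-s_k}\le\varepsilon_k,\qquad\|x_{s_k}(\pi_k)-p_k\|\le\varepsilon_k,\tag{13}$$

and that Lemma 2.5(ii) holds for $\pi_k$ with $(s,t,L,\varepsilon)=(s_{k-1},s_k,k,\varepsilon_k)$. Since $A_k$ is finite-dimensional, there is a basis vector $e_{i_k}$, not used before, with

$$\|P_ke_{i_k}\|\le\varepsilon_k,\qquad|\langle p_k,e_{i_k}\rangle|\le\varepsilon_k.\tag{14}$$

Define

$$I_k=\begin{cases}\{r_ke_{i_k}\}&\text{for a shift},\\ {[r_k^2v,\ r_ke_{i_k}]}&\text{for a tilt}.\end{cases}$$

Obtain $\pi_k'\in\mathcal P$ from $\pi_k$ by replacing $K_n$ with $K_n+I_k$ for all $n>s_k$. Using (11), choose $\pi_{k+1}\in\mathcal U$ with $\dim A_{k+1}=m$ and $\operatorname{dist}(\pi_{k+1},\pi_k')<2^{-s_k}$. In particular,

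$$d_H(F_{k+1},F_k+I_k)<\varepsilon_k.\tag{15}$$

To justify this choice we must check that $\pi_k'\in\mathcal U$. A tilt moves each set by at most $r_k^2$, because $K+r_k^2v\subset K+I_k\subset K$. Translations preserve $d_H$, and the shift vectors are mutually orthogonal. Hence, for $l\ge k$, the distances from $\pi_k$ to $\pi_l$ and to $\pi_l'$ are at most

$$\Big(\sum_{\substack{k\le j\le l\\ \text{shift}}}r_j^2\Big)^{1/2}+\sum_{\substack{k\le j\le l\\ \text{tilt}}}r_j^2+3\varepsilon_k.\tag{16}$$

For $k=0$, this is at most $\beta/4+\beta/4+3\beta/32<\beta$. So the construction continues indefinitely.

By (16), $\pi_k$ converges to some $\pi\in\mathcal U$. This problem agrees with $\pi_k$ through index $s_k$. From now on, $x_n$, $S_n$ and $F$ refer to $\pi$. Since $\{x_n\}$ converges, (13) shows that $\{p_k\}$ converges. Let $M=\sup_k\|p_k\|$.

*Step 3. The anchor spaces move a finite distance.* We claim that

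$$\sum_k\Delta_k<\infty,\qquad\text{where }\Delta_k=\|P_{k+1}-P_k\|.\tag{17}$$

This is clear if $m=0$. Let $a\in A(\pi)$ be the limit of a sequence $a_n\in S_n$ of finite length. For large $k$, the choice of $s_k$ gives a term with index in $[s_{k-1},s_k]$ that lies within $\varepsilon_k$ of a point $a^{(k)}\in A_k$. The sequence $\{a^{(k)}\}$ has finite length and tends to $a$.

By (11), we can apply this to $m$ linearly independent anchors of $\pi$. We obtain a sequence of linear maps $V_k:\mathbb R^m\to H$, with ranges in $A_k$, which has finite length and an injective limit. Since $\dim A_k=m$, for large $k$ we have

$$P_k=V_k(V_k^*V_k)^{-1}V_k^*.$$

This expression is Lipschitz in $V_k$ near an injective map, and (17) follows.

*Step 4. There are only finitely many shifts.* Let $k<l$ be consecutive shift stages, and write $e=e_{i_k}$. The infimum of $\langle\cdot,e\rangle$ over $F_k+I_k$ is at least $r_k$. Adding a subset of $H_+$ does not decrease this infimum. Hence (15) gives $\langle p_l,e\rangle\ge r_k-2\varepsilon_k$.

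On the other hand, $\|b_l\|\le r_l/2\le r_k/2$. By (14),

$$\langle p_l,e\rangle\le\|b_l\|+M\|P_le\|\le\frac{r_k}2+M\Big(\varepsilon_k+\sum_{j=k}^{l-1}\Delta_j\Big).$$

If there were infinitely many shifts, these inequalities and (17) would make the sum of their sizes $\beta/(8j)$ finite. This is impossible.

Thus all late stages are tilts, and $r_k\to0$. By the rule for making a shift, there is $\kappa_0>0$ such that $\|b_k\|\ge\kappa_0$ for all large $k$.

*Step 5. The effect of a tilt.* We prove that there is a constant $L\ge4$ such that

$$r_k\le L\big(\Delta_k+\|p_{k+1}-p_k\|\big)\quad\text{for all large }k.\tag{18}$$

For large $k$, we have $p_{k+1}\notin A_{k+1}$. Corollary 3.4 therefore gives a unit vector $\nu_k\in A_{k+1}+\mathbb Rb_{k+1}$ with

$$\langle\nu_k,z-p_{k+1}\rangle\ge0,\qquad\forall z\in F_{k+1}.\tag{19}$$

Since $p_{k+1}+H_+\subset F_{k+1}$, we have $\nu_k\in H_+$. By Steps 3 and 4, the orthogonal projections onto $A_k+\mathbb Rb_k$ converge in norm to a projection of finite rank. So $\{\nu_k\}$ is relatively compact. Its cluster points are unit vectors in $H_+$, and all coordinates of $v$ are positive. Hence $\langle\nu_k,v\rangle\ge\kappa_1$ for some $\kappa_1>0$ and all large $k$.

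Fix such a $k$, and write $r=r_k$, $e=e_{i_k}$ and $\varepsilon=\varepsilon_k\le r^3$. We may assume that $\|p_{k+1}-p_k\|\le r/4$, since otherwise (18) holds. By (15), there are $w\in F_k$ and $\lambda\in[0,1]$ with

$$\|p_{k+1}-w-(1-\lambda)r^2v-\lambda re\|\le\varepsilon.$$

Taking the $e$-coordinate, and using $w,v\in H_+$ and (14), we get $\lambda r\le r/4+2\varepsilon$. Thus $\lambda\le1/2$.

Again by (15), some point of $F_{k+1}$ lies within $\varepsilon$ of $w+re$. Inserting this point in (19) gives

$$(1-\lambda)\langle\nu_k,re-r^2v\rangle\ge-2\varepsilon,\qquad\text{so}\qquad\langle\nu_k,e\rangle\ge\kappa_1r-4r^2.$$

Since $\nu_k$ is a unit vector in $A_{k+1}+\mathbb Rb_{k+1}$, (14) also gives

$$\langle\nu_k,e\rangle\le\|P_{k+1}e\|+\frac{|\langle b_{k+1},e\rangle|}{\kappa_0}\le\Big(1+\frac M{\kappa_0}\Big)(\varepsilon+\Delta_k)+\frac{\varepsilon+\|p_{k+1}-p_k\|}{\kappa_0}.$$

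Comparing the two estimates proves (18), because $r_k\to0$.

*Step 6. The rebounds.* Suppose that infinitely many blocks fail. Eventually $J>2L$. By (12) and (18), every tilt in a late failed block of size $r$ then has $\Delta_k\ge r/(2L)$. Each such block contributes at least $1/(2L)$ to the sum in (17), a contradiction.

Hence all late blocks succeed, with the same value of $J$. Let $k$ be the last stage of such a block, and let $r$ be its size. The squared sizes of all later tilts sum to at most $r^2/2$. By (13) and (16),

$$d(x_{s_k},F)\le r^2+\tfrac12r^2+4r^3\le2r^2.$$

Let $z=P_F(x_{s_k})$. By (12) and (13), for every sufficiently late block,

$$\|x_{s_{k+1}}-z\|\ge\frac rJ-2r^3-2r^2\ge\frac r{2J}.$$

Since $2r^2\in\mathcal D$, this proves (10) with $c=1/(2\sqrt2J)$. $\square$

**Corollary 3.6** *Every method as in Theorem 3.5, and in particular every convergent span method with bounded storage, satisfies*

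$$\liminf_{D\downarrow0}\frac{\omega_R(D)}{\sqrt D}>0,\qquad\forall R>0.$$

*The order $\sqrt D$ attained by the hybrid method is therefore optimal in this class.*

*Proof* Otherwise, let $\mathcal D$ consist of the terms of a null sequence along which the quotient tends to zero. Choose $\eta>0$ with $\eta+\omega_R(\eta)<R$, and take the problem given by Theorem 3.5. It has a solution within $\eta$ of $x_0=0$, so $\|x_n\|\le\eta+\omega_R(\eta)$ for all $n$. Thus $\|z_k\|\le R$ for large $k$. Now (10) gives $\omega_R(t_k)\ge c\sqrt{t_k}$, a contradiction. $\square$

*Remark 3.7* The constant in Corollary 3.6 may depend on the method. Post-processing the iterates does not avoid Theorem 3.5. Suppose that $\tilde x_n$ depends only on $K_0,\dots,K_n$, and that $\tilde x_n-x_n\to0$ on every projection problem. We can then impose (13) on $\tilde x_{s_k}$ as well, and obtain (10) for $\{\tilde x_n\}$.

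Finally, we show that the storage hypothesis cannot be weakened. The next algorithm is a mean value process in the spirit of Mann [12]. It makes Halpern-type corrections [9] toward several past iterates, but only when the distance from one of them sets a new record.

**Algorithm 3.8** (Averaging with slowly growing storage)

**Initialization.** Choose $\theta\in(0,1/4]$ and integers $0\le\tau_1<\tau_2<\cdots$. Put $r_j=2^{-j}$. Level $j$ is active at the steps $n\ge\tau_j$. It holds a center $a_n^j$ and a record $\rho_n^j$, initially $x_{\tau_j}$ and $0$. All sums over $j$ run over the active levels.

**Step 1** Compute $y_n=T_nx_n$ and, for each active level,

$$\bar\rho_n^j=\min\big\{r_j,\max\{\rho_n^j,\|y_n-a_n^j\|\}\big\},\qquad\alpha_n^j=\theta(\bar\rho_n^j-\rho_n^j).$$

**Step 2** Set

$$x_{n+1}=y_n+\sum_j\alpha_n^j(a_n^j-y_n).$$

**Step 3** For each active level, let $\rho=\max\{\bar\rho_n^j,\|x_{n+1}-a_n^j\|\}$. If $\rho<r_j$, set $(a_{n+1}^j,\rho_{n+1}^j)=(a_n^j,\rho)$. Otherwise *renew* the level by setting $(a_{n+1}^j,\rho_{n+1}^j)=(x_{n+1},0)$.

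**Theorem 3.9** *On every problem, Algorithm 3.8 converges strongly to a point of $F$, and*

$$\|x_l-z\|\le\frac{1+\theta}{1-\theta}\|x_s-z\|,\qquad\forall z\in F,\ l\ge s,\tag{20}$$

$$\sum_n\|T_nx_n-x_n\|^2\le\frac{d(x_0,F)^2}{(1-\theta)^2}.\tag{21}$$

*It is a span method. Given any positive integers $m_n\to\infty$, the times $\tau_j$ can be chosen so that its list at step $n$ has at most $m_n$ vectors.*

*Proof* The list consists of $x_n$ and the active centers, and all coefficients are determined by distances. For the storage bound, choose $\tau_j$ so that $m_n\ge j+1$ whenever $n\ge\tau_j$. Note that $\|x_n-a_n^j\|\le\rho_n^j<r_j$ and $\alpha_n:=\sum_j\alpha_n^j\le\theta$.

*The rebound bound.* Fix $s$. Call a pair $(n,j)$ with $n\ge s$ *old* if level $j$ is active at step $s$ and is not renewed in steps $s,\dots,n-1$. For an old pair, $\|a_n^j-x_s\|<r_j$. For any other pair, $a_n^j$ is one of $x_{s+1},\dots,x_n$.

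Let $Y_t=\max_{s\le n\le t}\|y_n-x_s\|$. For fixed $j$, the intervals $[\rho_n^j,\bar\rho_n^j]$ belonging to old pairs have disjoint interiors. Those that are nondegenerate and have $n\le t$ lie in $[\rho_s^j,\min\{r_j,\rho_s^j+Y_t\}]$. Put $\xi_n=\sum_{j:(n,j)\text{ old}}\alpha_n^jr_j$. Since $\sum_{j\ge1}r_j=1$, we obtain

$$\sum_{(n,j)\text{ old}}\alpha_n^j\le\theta,\qquad\sum_{n=s}^t\xi_n\le\theta Y_t.\tag{22}$$

Replacing the old centers by $x_s$ in Step 2 changes $x_{n+1}$ by at most $\xi_n$. Hence, for every $w\in H$,

$$\|x_{n+1}-w\|\le\max\big\{\|y_n-w\|,\max_{s\le k\le n}\|x_k-w\|\big\}+\xi_n.\tag{23}$$

Take $w=z\in F$, and put $D=\|x_s-z\|$ and $M=\max_{s\le k\le t+1}\|x_k-z\|$. By (3), (22) and (23),

$$M\le D+\theta Y_t\le D+\theta(M+D).$$

This proves (20).

*The residual bound.* Put $\phi_n=\|x_n-z\|^2$, and write $a_n^j=x_{k(n,j)}$, where $k(n,j)$ is the first step at which this center is held. The identity for the squared norm of a convex combination, together with (3), gives

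$$\phi_{n+1}\le(1-\alpha_n)\phi_n+\sum_j\alpha_n^j\phi_{k(n,j)}-\sigma_n,$$

where

$$\sigma_n=(1-\theta)\Big(\|y_n-x_n\|^2+\sum_j\alpha_n^j\|y_n-a_n^j\|^2\Big).$$

For $s\ge1$, define $\psi_n^s=0$ for $n<s$, $\psi_s^s=1$, and

$$\psi_{n+1}^s=(1-\alpha_n)\psi_n^s+\sum_j\alpha_n^j\psi_{k(n,j)}^s\qquad(n\ge s).$$

These numbers lie in $[0,1]$. At step $n$, the running minimum $\min_{s\le k\le n}\psi_k^s$ decreases by at most the total weight of the old pairs $(n,j)$. Hence (22) gives $\psi_n^s\ge1-\theta$ for all $n\ge s$. By induction on $n$,

$$0\le\phi_n\le\phi_0-\sum_{s=1}^n\sigma_{s-1}\psi_n^s.$$

Therefore

$$\sum_n\sigma_n\le\frac{\|x_0-z\|^2}{1-\theta},\tag{24}$$

which implies (21).

*Strong convergence.* Suppose that level $j$ starts with the center $x_s$ at step $s$ and is next renewed in step $t$. Its record rises from $0$ to at least $r_j$ during these steps.

If $\|y_n-x_s\|<r_j$, then (23) with $w=x_s$ shows that Step 3 raises the record by at most $\xi_n$. This case occurs for all $s\le n<t$. If it fails for $n=t$, then $\bar\rho_t^j=r_j$ already. By (22), the intervals $[\rho_n^j,\bar\rho_n^j]$, $s\le n\le t$, therefore cover $[0,r_j]$ apart from a set of length at most $\theta r_j\le r_j/4$.

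The nondegenerate intervals that meet $[r_j/2,r_j]$ thus have total length at least $r_j/4$. For each of them, $\|y_n-x_s\|\ge r_j/2$. Consequently,

$$\sum_{n=s}^t\alpha_n^j\|y_n-a_n^j\|^2\ge\frac{\theta r_j^3}{16}.$$

By (24), each level is renewed only finitely often. For every $j$, the iterates eventually stay within $r_j$ of a fixed center, so $\{x_n\}$ is a Cauchy sequence. Its limit belongs to $F$ by (21) and (P2). $\square$

## 4 Application to equilibrium problems

We return to (1), with an arbitrary starting point $x_0$, under the hypotheses of [17]. The solution set $F$ is nonempty. Each $f_i$ is pseudomonotone on $C_i$ and satisfies $f_i(x,x)=0$ there. It is weakly continuous on $H\times H$, and it is convex and subdifferentiable in its second variable. Finally, for some $c_1,c_2>0$,

$$f_i(x,y)+f_i(y,z)\ge f_i(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,\qquad\forall x,y,z\in H.$$

Under these hypotheses $F$ is closed and convex [17].

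Let $[n]=(n\bmod N)+1$. Choose $\lambda_n$ in a compact subinterval of $(0,\min\{1/(2c_1),1/(2c_2)\})$, and $\gamma_n$ in a compact subinterval of $(0,1/2]$. For $x\in H$, define

$$\begin{aligned}
u_n(x)&=\operatorname{argmin}\{\lambda_nf_{[n]}(x,y)+\tfrac12\|x-y\|^2:y\in C_{[n]}\},\\
v_n(x)&=\operatorname{argmin}\{\lambda_nf_{[n]}(u_n(x),y)+\tfrac12\|x-y\|^2:\langle g,y-u_n(x)\rangle\le0\},\\
T_nx&=x+\gamma_n(v_n(x)-x).
\end{aligned}$$

Here $g=x-\lambda_nw-u_n(x)$, and $w\in\partial f_{[n]}(x,\cdot)(u_n(x))$ is a subgradient supplied by the optimality condition of the first program. This choice makes $g$ normal to $C_{[n]}$ at $u_n(x)$, so the half-space in the second program contains $C_{[n]}$. With these operators, (2) is Algorithm 3.1 of [17].

**Corollary 4.1** *Under the above hypotheses, the following statements hold for all $z\in F$ and $l\ge n$.*

(i) *The cyclic subgradient extragradient method of [17] satisfies*

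$$\|x_l-z\|^2\le2\|x_0-z\|\,\|x_n-z\|.$$

(ii) *If its hybrid step is replaced by Algorithm 3.8, then the iterates converge strongly to a solution of (1), and*

$$\|x_l-z\|\le\frac{1+\theta}{1-\theta}\|x_n-z\|.$$

*Proof* By Lemma 2.3 and Theorem 3.9, it suffices to check (P1) and (P2). Lemma 3.3 of [17], whose proof applies at any point $x$, gives

$$\|v_n(x)-z\|^2\le\|x-z\|^2-(1-2\lambda_nc_1)\|u_n(x)-x\|^2.\tag{25}$$

Since $\gamma_n\le1/2$, this implies (P1).

Let $\{w_n\}$ be as in (P2), and let $q$ be a weak cluster point. Then $v_n(w_n)-w_n\to0$, so (25) gives $u_n(w_n)-w_n\to0$. Fix $i$. Since $w_{n+1}-w_n\to0$, there is a subsequence with $[n]=i$ along which both $w_n$ and $u_n(w_n)$ converge weakly to $q$. Thus $q\in C_i$. For $y\in C_i$, optimality in the first program gives

$$\lambda_n\big(f_i(w_n,y)-f_i(w_n,u_n(w_n))\big)\ge\langle w_n-u_n(w_n),y-u_n(w_n)\rangle.$$

Passing to the limit yields $f_i(q,y)\ge0$. Hence $q\in F$. $\square$

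## 5 Conclusions

For deterministic span methods that converge strongly on all projection problems, the limit solves a best approximation problem determined by the anchors of the run. With bounded storage, the best possible order of the rebound modulus is $\sqrt D$, and the hybrid step attains it. With any storage allowance tending to infinity, the modulus can be reduced to $(1+\delta)D$. Both upper bounds apply to the cyclic subgradient extragradient step. The lower bound uses operators that vary with the iteration. We have not determined whether it persists for a single fixed operator or for randomized methods.
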